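\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sG}{\mathcal{G}}

\begin{document}

\title{Where Probabilistic Finite Horizon Search Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilistic finite horizon search (PFHS) uses a mobile sensor to find where a field $f$ crosses a threshold $\gamma$ under Gaussian noise of variance $\sigma^2$. It reweights its belief by an error probability read off the measurement itself, so the belief is not a posterior. We ask where this search ends up. We prove that it always converges, and that its limit is governed by one number $s_c$, the zero of the Lyapunov exponent of a product of random $2\times2$ matrices. On a step function, the limit is almost surely the change point if both levels are at least $s_c\sigma$ from $\gamma$, and almost surely another point otherwise. On a continuous field with finitely many crossings, it is almost surely wrong at every noise level: its law has no atoms and fills the band $|f-\gamma|<s_c\sigma$. As the distance penalty approaches its maximum, the limit becomes the first crossing of the shifted level $\gamma+s_0\sigma$, where $s_0\approx0.46$. For unpenalized search on $M$ bins, the same threshold separates $O(\log M)$ samples from a power of $M$. The results hold for a general class of updates, and they give a necessary and sufficient condition for classical probabilistic bisection to be consistent when its flip probability is misspecified.
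\end{abstract}

\begin{IEEEkeywords}
Adaptive sampling, level set estimation, Lyapunov exponents, model mismatch, probabilistic bisection.
\end{IEEEkeywords}

\section{Introduction}

A vehicle that maps the edge of a smoke plume must limit both its measurements and its travel, and its sensor is least reliable near that edge. Kearns, Jedynak, and Lipor \cite{kjl} found the optimal balance between error and travel for a noiseless step function. For noisy data they proposed \emph{probabilistic finite horizon search} (PFHS). It treats a measurement $Y$ as a binary answer that is wrong with probability $\Phi(-|Y-\gamma|/\sigma)$, where $\Phi$ is the standard normal distribution function. They give a convergence theorem for a discretized version, and they apply the method to continuous fields along transects.

This rule needs no knowledge of the signal strength. However, it reads evidence into pure noise, because $Y$ differs from $\gamma$ even where $f=\gamma$. Such evidence narrows the belief, and a narrow belief keeps the sensor where it is. It is therefore natural to ask whether the true signal can always pull the search away from a wrong location, and where the search settles if it cannot.

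In this paper, we answer both questions. The main observation is that the normalizing constants of the belief multiply out to a product of positive $2\times2$ matrices. The search leaves a region exactly when the Lyapunov exponent of this product is nonpositive. Our contributions are as follows. We prove that the undiscretized search converges on every piecewise continuous field (Thm.~\ref{thm:conv}). We give a zero--one law for step functions, including the critical case (Thm.~\ref{thm:step}), and the exact support of the limit for continuous fields (Thm.~\ref{thm:band}). We show that a heavy distance penalty turns the random error into an explicit bias, which can then be removed (Thm.~\ref{thm:bias}). Finally, we show that below the threshold the discretized search needs polynomially many samples in the number of bins (Thm.~\ref{thm:disc}).

\section{Problem Formulation \& Related Work}

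Let $f:[0,1]\to\bR$ be bounded with finitely many discontinuities. We observe $Y_n=f(X_n)+\sigma Z_n$, where $\sigma>0$ and $Z,Z_1,Z_2,\dots$ are independent standard normal variables. Write $g=(f-\gamma)/\sigma$, and let $\sG_n$ be the history after $n$ measurements.

The belief is a density $\pi_n$, with $\pi_0\equiv1$. Let $F_n$ be its distribution function, $B_n=1-F_n$ its right tail, and $\hat\theta_n$ its median. Sample $n$ is taken at the quantile $q_n=F_{n-1}(X_n)$. The two branches of the update in \cite{kjl} can both be written as
\begin{equation}
\label{eq:update}
\pi_n(x)=\begin{cases}L_n\pi_{n-1}(x)/c_n,&x\le X_n,\\ \pi_{n-1}(x)/c_n,&x>X_n,\end{cases}
\end{equation}
where
\[
L_n=\ell(g(X_n)+Z_n),\qquad c_n=1-q_n+q_nL_n,
\]
and $\ell(y)=\Phi(-y)/\Phi(y)$. Our results hold for any $\ell$ in the following class.

\begin{defn}
A \emph{weight} is a nonconstant, nonincreasing function $\ell:\bR\to(0,\infty)$ such that $\ell(-y)=1/\ell(y)$ and $\ell(y)\le Ce^{\nu y^2}$ for some $C$ and some $\nu<1$.
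\end{defn}

PFHS moves by the truncation rule of \cite{lipor}. With $v_n=F_n(X_n)$, it removes mass $\min(v_n,1-v_n)$ from each end of the belief. It then goes to the nearer of the $z_{n+1}$ and $1-z_{n+1}$ quantiles of what remains. Whichever side of $1/2$ contains $v_n$, this gives
\begin{equation}
\label{eq:move}
q_{n+1}=z_{n+1}+(1-2z_{n+1})v_n,\qquad v_0=0.
\end{equation}
In particular, $q_{n+1}$ lies between $v_n$ and $1/2$.

The fractions depend on a distance penalty $\lambda\in[0,2)$ and a horizon $N$. For $n\ge N$ they equal
\[
z=\tfrac12-\tfrac{\lambda}{4},
\]
so that $q_n\in[z,1-z]$. The earlier ones are given by \cite[Thm.~1]{kjl} as $z_k=1/2-\lambda/(4\rho_k)$, where $\rho_N=1$ and $\rho_{k-1}=(z_k^2+(1-z_k)^2)\rho_k+\lambda z_k$. Hence $\rho_{k-1}=(1-2z_k^2)\rho_k$ and $1/z_{k-1}-1/z_k=(1-2z_k)/(1-z_k)$ for $k\le N$. It follows that
\begin{equation}
\label{eq:slow}
0\le 1/z_n-1/z_{n+1}\le1\quad\text{for all }n.
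\end{equation}
We fix $\lambda$ and $N$ and let the search run indefinitely.

The substitution $x\to1-x$, $g(x)\to-g(1-x)$, $Z_n\to-Z_n$ preserves the update and movement rules. It exchanges $F_n$ with $B_n$ and $L_n$ with $1/L_n$. This is what we mean by ``symmetry'' below.

\subsection{Related Work}

For $\lambda=0$ and a two-valued weight, the search is the probabilistic bisection of Horstein \cite{horstein}. When the flip probability is known, exponential convergence was proved in \cite{bz} for a discretized version and in \cite{waeber} for the original. The analyses of distance-penalized search in \cite{lipor,kjl} are for discretized versions. Sharp sample bounds for discrete search with varying noise and a prescribed tolerance appear in \cite{gretta}.

The closest work concerns updates that do not match the noise. Shayevitz and Feder \cite{sf} derive achievable rates for posterior matching designed for the wrong channel. Frazier, Henderson, and Waeber \cite{fhw} point out that answers become uninformative near the root of a continuous function. They repeat measurements until each answer is more reliable than the update assumes, and they prove convergence under that condition. Rodriguez and Ludkovski \cite{rl} study the bias caused by plugging estimated error probabilities into the update. To our knowledge, no earlier work gives a necessary and sufficient condition for consistency or describes the limit when consistency fails.

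We borrow several ideas. A supermartingale built from a conditional tail mass is used in \cite{fhw}. The monotone quantity in Lemma~\ref{lem:hazard} is a relative of the metric used by Alsed\`a and Misiurewicz \cite{am} for random piecewise linear homeomorphisms. Our matrices are the transfer matrices of the Ising chain in a random field. Derrida and Hilhorst \cite{dh} predicted the behavior of their Lyapunov exponent as $z\to0$, and the prediction was proved in \cite{ggg} for compactly supported smooth densities. That hypothesis excludes the weight of PFHS, so we prove the sign statement we need directly.

\section{The Limit of the Search}

In this section, we first define the critical signal level. We then prove convergence and locate the limit. The last two subsections treat large distance penalties and discretization.

\subsection{The Critical Signal Level}

Define
\[
A_z(L)=\begin{pmatrix}(1-z)L&zL\\ z&1-z\end{pmatrix}.
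\]
Since $v_n=q_nL_n/c_n$, the rule \eqref{eq:move} is equivalent to
\begin{equation}
\label{eq:linear}
(q_n,1-q_n)A_{z_{n+1}}(L_n)=c_n\,(q_{n+1},1-q_{n+1}).
\end{equation}
Let
\[
W(L_1,\dots,L_k)=(\tfrac12,\tfrac12)A_z(L_1)\cdots A_z(L_k)(1,1)^T,
\]
which is increasing in each argument. For $n\ge m\ge N$, iterating \eqref{eq:linear} and using $q_{m+1}\in[z,1-z]$ gives
\begin{equation}
\label{eq:compare}
2z\le\frac{c_{m+1}\cdots c_n}{W(L_{m+1},\dots,L_n)}\le2.
\end{equation}
This product controls the tails, because
\begin{equation}
\label{eq:tail}
B_n(x)=\frac{B_m(x)}{c_{m+1}\cdots c_n}\quad\text{if }X_{m+1},\dots,X_n\le x.
\end{equation}
For a constant signal $s\in\bR$, put
\begin{align*}
W_{m,n}(s)&=W\big(\ell(s+Z_{m+1}),\dots,\ell(s+Z_n)\big),\\
I_m(s)&=\inf_{n\ge m}W_{m,n}(s),
\end{align*}
with $W_{m,m}=1$. The variable $I_m(s)$ is independent of $\sG_m$, and its law does not depend on $m$. The next lemma is proved in the Appendix.

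\begin{lemma}
\label{lem:lyap}
(a) The limit $\Lambda_z(s)=\lim_n n^{-1}\log W_{0,n}(s)$ exists almost surely and in mean, and it is deterministic. It is continuous and strictly decreasing in $s$, with a unique zero $s_c=s_c(z)>0$.

(b) Almost surely, $I_m(s)>0$ if $s<s_c$, and $I_m(s)=0$ if $s\ge s_c$.

(c) There are $s_*,\beta>0$ such that
\[
\bE\big[(t+(1-t)\ell(s_*+Z))^{-\beta}\big]\le1\quad\text{for all }t\in[z,1].
\]
\end{lemma}

We use two further facts throughout. Since $g$ is bounded, there are $\delta,p_0>0$ such that each of the events $L_n\le1-\delta$ and $1/L_n\le1-\delta$ has probability at least $p_0$ given $\sG_{n-1}$. We call them a \emph{right push} and a \emph{left push}.

\begin{itemize}
\item[(P)] For $n\ge N$ and every $x\in(0,1)$, a right push multiplies the odds $B(x)/F(x)$ by at least $1+z\delta$. A left push divides them by at least this factor.
\end{itemize}
Indeed, a right push divides $B(x)$ by $c_n\le1-z\delta$ if $X_n\le x$. Otherwise it divides $F(x)$ by $c_n/L_n\ge1+z\delta$. Left pushes are symmetric.

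\begin{itemize}
\item[(L)] For any events $E_n$, infinitely many $E_n$ occur almost surely on $\{\limsup_n\Pr(E_n\mid\sG_n)>0\}$.
\end{itemize}
This is L\'evy's zero--one law applied to each union $\bigcup_{n\ge m}E_n$.

\subsection{Convergence}

The proof of convergence rests on a quantity that increases along every path. For $x\in(0,1)$, define
\[
h_n(x)=\begin{cases}\pi_n(x)/F_n(x),&x\le X_{n+1},\\ \pi_n(x)/B_n(x),&x>X_{n+1}.\end{cases}
\]
For $0<a<b<1$, let $d_n(a,b)=\int_a^bh_n$. Integration gives
\begin{equation}
\label{eq:ratio}
\begin{aligned}
F_n(a)/F_n(b)&=e^{-d_n(a,b)}&&\text{if }X_{n+1}\ge b,\\
B_n(b)/B_n(a)&=e^{-d_n(a,b)}&&\text{if }X_{n+1}\le a.
\end{aligned}
\end{equation}
In each case, measurement $n+1$ leaves the ratio unchanged.

\begin{lemma}
\label{lem:hazard}
We have $h_n\ge h_{n-1}\ge1$. Suppose that, for every $k$, there are infinitely many $n$ such that $X_n\le a<X_{n+1}$ and steps $n+1,\dots,n+k$ are right pushes. Then $d_n(a,b)\to\infty$ for every $b\in(a,1)$.
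\end{lemma}

\begin{proof}
Clearly $h_0\ge1$. The update at $X_n$ rescales each side of $X_n$ by a constant. Thus $h_{n-1}$ equals $\pi_n/F_n$ on the left of $X_n$ and $\pi_n/B_n$ on the right, and $h_n=h_{n-1}$ except between $X_n$ and $X_{n+1}$.

If $X_n<x\le X_{n+1}$, then $F_n(x)\le q_{n+1}\le1/2$, so
\[
h_{n-1}(x)/h_n(x)=F_n(x)/B_n(x)\le2F_n(x)\le1.
\]
Leftward moves are symmetric, which proves the first claim. Since $h_n\ge1$, \eqref{eq:ratio} also gives $2F_n(x)\le e^{-(X_{n+1}-x)}$ for such $x$. Therefore every point $x$ crossed by a move satisfies
\begin{equation}
\label{eq:gain}
h_n(x)-h_{n-1}(x)\ge1-e^{-|X_{n+1}-x|}.
\end{equation}

Now suppose $d_n(a,b)\le D$ for all $n$. If $X_n\le a<X_{n+1}$, then $B_n(a)\ge1/2$, and \eqref{eq:ratio} gives $B_n(b)\ge e^{-D}/2$. By (P), there is a $k$, independent of $n\ge N$, such that $k$ right pushes make $B_{n+k}(b)>1-z$ and hence $X_{n+k+1}>b$. One of the $k+1$ moves from $X_n$ to $X_{n+k+1}$ then covers a part of $[a,b]$ of length at least $y=(b-a)/(k+1)$. By \eqref{eq:gain}, it increases $d(a,b)$ by at least $\int_0^y(1-e^{-t})\,dt$. This happens infinitely often, a contradiction.
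\end{proof}

\begin{thm}
\label{thm:conv}
Almost surely, $X_n$ converges to a limit $X_\infty$, and $\pi_n$ converges weakly to the point mass at $X_\infty$. In particular, $\hat\theta_n\to X_\infty$.
\end{thm}

\begin{proof}
Every interval contains an interval $[a,b]\subset(0,1)$ with rational endpoints on which $g\ge0$ throughout or $g\le0$ throughout. By symmetry, consider the first case. For convergence of $X_n$ it suffices to show that
\[
O=\{X_n\le a\text{ infinitely often},\ X_n\ge b\text{ infinitely often}\}
\]
has probability zero.

Let $R_n=F_n(a)/F_n(b)$. By (L), the hypothesis of Lemma~\ref{lem:hazard} holds almost surely on $O$. Then \eqref{eq:ratio} gives $\liminf R_n=0$ almost surely on $O$.

A sample $X_{n+1}\ge b$ does not change $R_n$. A sample in $(a,b)$ divides it by $t+(1-t)/L_{n+1}$, where $t=q_{n+1}/F_n(b)\in[z,1]$ for $n\ge N$. Since $g\ge0$ there, we have $1/L_{n+1}\ge\ell(s_*-Z_{n+1})$. By Lemma~\ref{lem:lyap}(c), $R_n^\beta$ is a supermartingale from any time $m\ge N$ until the first $n\ge m$ with $X_{n+1}\le a$. At that time $R_n\ge F_n(a)\ge z$. The maximal inequality yields
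\[
\Pr(O\mid\sG_m)\le(R_m/z)^\beta.
\]
The left side tends to one almost surely on $O$, so $\Pr(O)=0$.

Finally, let $x\in(0,1)$ be rational. By (P) and (L), almost surely $\limsup B_n(x)>0$ implies that $X_n>x$ infinitely often. Hence $B_n(x)\to0$ if $x>X_\infty$. By symmetry, $F_n(x)\to0$ if $x<X_\infty$.
\end{proof}

PFHS stops when its reported error $\int|x-\hat\theta_n|\pi_n(x)\,dx$ falls below a tolerance. By Thm.~\ref{thm:conv} it stops almost surely, and for fixed $N$ its output tends to $X_\infty$ as the tolerance tends to zero.

\subsection{Location of the Limit}

Under a weak signal, a tail that is small enough stays small.

\begin{lemma}
\label{lem:trap}
Let $n\ge m\ge N$. If $B_m(x)\le z^2I_m(s)$ and $g(X_i)\le s$ for $m<i\le n$, then $X_{n+1}<x$.
\end{lemma}

\begin{proof}
By induction, $X_{m+1},\dots,X_n<x$. Since $L_i\ge\ell(s+Z_i)$, equations \eqref{eq:compare} and \eqref{eq:tail} give
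\[
B_n(x)\le\frac{B_m(x)}{2zW_{m,n}(s)}\le\frac z2<1-q_{n+1}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:local}
Let $0\le a<x\le1$.

(a) If $x<1$ and $g\ge s_c$ on $(a,x]$, then almost surely infinitely many samples lie outside $(a,x]$.

(b) If $g\le s<s_c$ on $(a,x)$, then $\Pr(X_n\to x)=0$.
\end{lemma}

\begin{proof}
(a) Suppose all samples after time $m\ge N$ lie in $(a,x]$. Then \eqref{eq:compare} and \eqref{eq:tail} give $1\ge B_m(x)/(2W_{m,n}(s_c))$ for all $n\ge m$. Thus $I_m(s_c)>0$, which has probability zero.

(b) First suppose $F_n(x)\to0$, so that $x<1$. Choose $m\ge N$ with $F_n(x)\le z/2$ for all $n\ge m$, and then $x'>x$ with $F_m(x')\le2F_m(x)$. As long as $F_n(x')\le2F_n(x)$, we have $F_n(x')\le z$. Hence $X_{n+1}\ge x'$, and the update preserves the ratio of the two masses. All later samples therefore lie in $[x',1]$, and $X_n\not\to x$.

Next suppose $\limsup F_n(x)>0$. Choose $\eta>0$ with $\Pr(z^2I_0(s)>\eta)\ge1/2$. Whenever $F_n(x)$ exceeds a given positive number, a bounded number of left pushes makes $B(x)\le\eta$. By (L), almost surely $B_m(x)<z^2I_m(s)$ for infinitely many $m$. If $X_n\to x$, we can choose such an $m\ge N$ after which all samples exceed $a$. By continuity, $B_m(x')\le z^2I_m(s)$ for some $x'<x$. Lemma~\ref{lem:trap} and induction place all later samples in $(a,x')$, a contradiction.
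\end{proof}

\begin{thm}
\label{thm:step}
Let $0<\theta<1$, and let $g=s_+>0$ on $[0,\theta)$ and $g=-s_-<0$ on $[\theta,1]$. Then
\[
\Pr(X_\infty=\theta)=\begin{cases}1,&\min(s_+,s_-)\ge s_c,\\0,&\min(s_+,s_-)<s_c.\end{cases}
\]
\end{thm}

\begin{proof}
All samples lie in $(0,1)$. If $s_+\ge s_c$, then Lemma~\ref{lem:local}(a), with $a=0$ and rational $x<\theta$, gives $X_\infty\ge\theta$ almost surely. If $s_+<s_c$, then Lemma~\ref{lem:local}(b) gives $X_\infty\ne\theta$ almost surely. The statements for $s_-$ are symmetric.
\end{proof}

A continuous field falls below the critical level near every crossing, however small $\sigma$ is.

\begin{thm}
\label{thm:band}
Let $f$ be continuous with $f(0)\ge\gamma\ge f(1)$. Then the law of $X_\infty$ has no atoms, and its support is the closure of
\[
\mathcal B=\{x:|f(x)-\gamma|<s_c\sigma\}.
\]
If $\{f=\gamma\}$ is countable, then $f(X_\infty)\neq\gamma$ almost surely.
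\end{thm}

\begin{proof}
Every $x$ satisfies either $x>0$ and $g(x)\le0$, or $x<1$ and $g(x)\ge0$. Since $s_c>0$ and $g$ is continuous, Lemma~\ref{lem:local}(b) or its mirror image shows that $x$ is not an atom. On each component of $(0,1)\setminus\overline{\mathcal B}$, either $g\ge s_c$ or $g\le-s_c$. By Lemma~\ref{lem:local}(a) and symmetry, these components carry no mass.

It remains to show that $\Pr(X_\infty\in[a,b])>0$ whenever $|g|\le s<s_c$ on $[a,b]\subset(0,1)$. Choose $\eta>0$ with $\Pr(z^2I_0(s)\ge\eta)\ge3/4$. Suppose that at some time $m\ge N$,
\begin{equation}
\label{eq:both}
F_m(a)\le\eta\quad\text{and}\quad B_m(b)\le\eta.
\end{equation}
With conditional probability at least $1/2$, Lemma~\ref{lem:trap} and its mirror image both apply, and they keep all later samples in $[a,b]$.

To see that \eqref{eq:both} can occur, define a new law by conditioning each step after time $N$ to be a prescribed push. In round $j$, push left until the next sample is at most $a$. Then push right until the next sample exceeds $b$, and push right $j$ more times. Each round is finite by (P).

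Let $w=(a+b)/2$. Under the new law, Lemma~\ref{lem:hazard} gives $d_n(a,w)\to\infty$ and $d_n(w,b)\to\infty$. In each round there is an $m$ with $X_m\le w<X_{m+1}$, and then \eqref{eq:ratio} gives
\[
F_m(a)\le e^{-d_m(a,w)},\qquad B_m(b)\le e^{-d_{m-1}(w,b)}.
\]
Thus \eqref{eq:both} occurs at a finite time. The new law is absolutely continuous with respect to the original on each $\sG_m$, so \eqref{eq:both} has positive probability under the original law for some $m$.
\end{proof}

The pseudocode in \cite{kjl} omits the truncation described in its text. The failure at a crossing does not depend on this choice. Let $q_n\in[z,1-z]$, $n\ge N$, be chosen by any rule based on the past. By Lemma~\ref{lem:lyap}(c) and the maximal inequality,
\[
\inf_{n\ge m}\prod_{i=m+1}^n\big(1-q_i+q_i\ell(s_*+Z_i)\big)\ge2^{-1/\beta}
\]
with conditional probability at least $1/2$. With this infimum in place of $2zI_m(s)$, the proofs of Lemmas~\ref{lem:trap} and~\ref{lem:local}(b) apply unchanged. Hence $\Pr(X_n\to x)=0$ at every zero $x\in(0,1)$ of a continuous $g$.

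\subsection{Large Distance Penalties}

As $\lambda\uparrow2$, the fraction $z$ tends to zero and the threshold becomes explicit. Define $s_0$ by
\begin{equation}
\label{eq:s0}
\bE\sqrt{\ell(s_0+Z)}=1.
\end{equation}
The left side is continuous and strictly decreasing in $s_0$, with a limit below one. It exceeds one at zero, because $\ell(Z)$ and $1/\ell(Z)$ have the same law. Thus $s_0$ is unique and positive.

The square root has a simple origin. Each forward step multiplies the product in \eqref{eq:tail} by about $1-z$. A run of misleading measurements restores this loss if its weights multiply to about $z^{-2}$, with one factor $1/z$ for each of two reversals. The next lemma, proved in the Appendix, shows that for $s<s_0$ such runs occur within $o(1/z)$ steps.

\begin{lemma}
\label{lem:run}
If $s<s_0$, there is a $\zeta>0$ such that, as $k\to\infty$,
\[
\Pr\Big(\max_{1\le i\le j\le k}\prod_{n=i}^j\ell(s+Z_n)\ge k^{2+\zeta}\Big)\to1.
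\]
\end{lemma}

\begin{thm}
\label{thm:bias}
As $\lambda\uparrow2$, we have $s_c\to s_0$. Moreover, let $f$ be continuous and let
\[
x^*=\inf\{x:f(x)<\gamma+s_0\sigma\}.
\]
Assume $0<x^*<1$ and $f>\gamma+s_0\sigma$ on $[0,x^*)$. Then $X_\infty\to x^*$ in probability as $\lambda\uparrow2$, uniformly in $N$.
\end{thm}

\begin{proof}
\emph{Signals above $s_0$.} Let $s>s_0$. The growth bound on $\ell$ allows us to choose $\omega\in(1/2,1]$ with $\mu=\bE[\ell(s+Z)^\omega]<1$. Expanding the matrix product and using subadditivity of $t\mapsto t^\omega$, we bound $\bE[W_{0,n}(s)^\omega]$ by the sum of the entries of $Q^n$, where
\[
Q=\begin{pmatrix}\mu(1-z)^\omega&\mu z^\omega\\ z^\omega&(1-z)^\omega\end{pmatrix}.
\]
Take $u=(z^\omega/(1-\mu),1)^T$. Then $(Qu)_1\le\mu(2-\mu)u_1<u_1$, and
\[
(Qu)_2\le1-\omega z+z^{2\omega}/(1-\mu)<1
\]
for small $z$. So $Q$ has spectral radius below one. Jensen's inequality gives $\Lambda_z(s)<0$, and hence $\limsup s_c\le s_0$.

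\emph{Signals below $s_0$.} Fix $s<s_0$ and $\eta\in(0,1/4]$, and put
\[
(l_n,r_n)=c_1\cdots c_n\,(q_{n+1},1-q_{n+1}).
\]
By \eqref{eq:linear}, $(l_n,r_n)=(l_{n-1},r_{n-1})A_{z_{n+1}}(L_n)$.

Divide the steps after a stopping time $T$ into consecutive blocks. A block that starts after step $m$ has length $k=\lfloor\eta/y\rfloor$, where $y=z_{m+1}\le z$. By \eqref{eq:slow}, the fractions $z_{m+1},\dots,z_{m+k+1}$ lie in $[y,2y]$. Throughout the block, therefore,
\[
r_n\ge(1-2y)^kr_m\ge(1-2\eta)r_m.
\]
For $m+2\le i\le j\le m+k$, keep only the term of the matrix product that uses the first row at exactly the steps $i,\dots,j$. This gives
\[
r_{m+k}\ge(1-2\eta)\,y^2L_i\cdots L_j\,r_m.
\]
Call the block \emph{good} if $\prod_{n=i}^j\ell(s+Z_n)\ge4/y^2$ for some such $i,j$, and \emph{bad} otherwise. If $g\le s$ at its samples, a good block at least doubles $r$. A bad block at worst halves it.

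Given $\sG_T$, the blocks are good or bad independently. By Lemma~\ref{lem:run}, each is bad with probability at most $\epsilon(z)$, where $\epsilon(z)\to0$ and does not depend on $N$ or $T$. By the gambler's ruin formula, bad blocks ever outnumber good ones with probability at most $\epsilon(z)/(1-\epsilon(z))$. Outside this event,
\begin{equation}
\label{eq:hold}
r_n\ge(1-2\eta)r_T
\end{equation}
for every $n\ge T$ such that $g(X_i)\le s$ for $T<i\le n$.

For a constant signal $s$ and constant fractions, the same blocks and the law of large numbers show that $r_n$ grows exponentially once $\epsilon(z)<1/2$. Then $\Lambda_z(s)>0$ by \eqref{eq:compare}. This completes the proof that $s_c\to s_0$.

\emph{The limit point.} If $x<x^*$, then $g\ge s_c$ on $[0,x]$ for small $z$. Lemma~\ref{lem:local}(a) gives $X_\infty\ge x$ almost surely.

For the other side, choose an interval $[a,b]=[w-2\Delta,w+2\Delta]$, arbitrarily close to $x^*$, on which $0\le g\le s$ for some $s<s_0$. Choose $\eta$ with $1-2\eta>e^{-\Delta}$, and let $z\le\Delta$. Let $T$ be the first time with $X_{T+1}>w$. If there is none, then $X_\infty\le w$.

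Otherwise $\pi_T$ is constant on $(w,1]$, and
\[
1-q_{T+1}\ge(1-z)(1-v_T)\ge(1-z)B_T(w).
\]
Hence $X_{T+1}\le w+z$, so $X_{T+1}$ is at distance at least $\Delta$ from both $a$ and $b$. Since $h_T\ge1$, \eqref{eq:ratio} gives
\[
\frac{B_T(b)}{1-q_{T+1}}\le e^{-\Delta},\qquad\frac{F_T(a)}{q_{T+1}}\le e^{-\Delta}.
\]
As long as the samples stay in $[a,b]$, \eqref{eq:tail} and \eqref{eq:hold} give
\[
\frac{B_n(b)}{1-q_{n+1}}=\frac{B_T(b)}{1-q_{T+1}}\cdot\frac{r_T}{r_n}<1,
\]
which means $X_{n+1}<b$. Since also $g\ge-s$ on $[a,b]$, the mirror image of \eqref{eq:hold} gives $X_{n+1}>a$. By induction,
\[
\Pr(\text{some sample exceeds }b)\le\frac{2\epsilon(z)}{1-\epsilon(z)}\to0.\qedhere
\]
\end{proof}

A heavily penalized search is thus precise, but it estimates the wrong level set. The shift $s_0\sigma$ does not depend on $f$, so it can be corrected. If $f$ is continuous and strictly decreasing with $f(\theta)=\gamma$ and $0<\theta<1$, then running the search with threshold $\gamma-s_0\sigma$ gives $X_\infty\to\theta$ in probability as $\lambda\uparrow2$.

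\subsection{Discretized Search}

We now take $\lambda=0$ and use the discretization of \cite{bz}. The interval is divided into $M$ bins $((i-1)/M,i/M]$. Each sample is taken at one of the two edges of the bin containing the median, chosen at random so that $q_n$ has conditional mean $1/2$. The update is still \eqref{eq:update}.

Let $g=s>0$ on $[0,\theta)$ and $g=-s$ on $[\theta,1]$, where $0<\theta<1$. Since $z=1/2$, the matrices have rank one and
\begin{equation}
\label{eq:half}
\Lambda_{1/2}(s)=\bE\log\frac{1+\ell(s+Z)}2.
\end{equation}

\begin{thm}
\label{thm:disc}
(a) Let $s>s_c$. For fixed $k$, let $T$ be the first time $n\ge k$ at which $\hat\theta_n$ lies in the bin of $\theta$. Then
\[
\bE T\le\frac{\log M}{|\Lambda_{1/2}(s)|}+O(1).
\]

(b) Let $s<s_c$. There are $k,p_1,\chi>0$ such that, for all large $M$,
\[
\Pr\big(\hat\theta_n\le\theta/2\text{ for all }k\le n\le M^{\chi}\big)\ge p_1.
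\]
\end{thm}

\begin{proof}
(a) Let $P_n$ be the mass of the bin of $\theta$. Suppose the median lies in a bin to its left. Then the next sample is less than $\theta$, and $P_n$ is divided by $1-q+q\ell(s+Z)$, where $q$ has mean $1/2$ and is independent of $Z$. By Jensen's inequality, $\log P_n$ increases in conditional mean by at least $|\Lambda_{1/2}(s)|$. The other side is symmetric. Since $\log P_n\le0$ and $\bE\log P_k\ge-\log M-O(1)$, optional stopping gives the claim.

(b) We show that an attempt to leave one trap is likely to create several more. Put
\[
U_n^{\pm}=(\tfrac12-\epsilon)\big(1+\ell(s+Z_n)^{\pm1}\big).
\]
Since $\Lambda_{1/2}(\pm s)>0$, we can fix $\epsilon\in(0,1/4)$ such that $\bE\log U_n^\pm>0$. Call a step \emph{regular} if the bin of the median has mass at most $\epsilon$. A regular step has $|q_n-1/2|\le\epsilon$ and multiplies each bin mass by at most $4$. If its sample is less than $\theta$, then $c_n\ge U_n^+$ and $c_n/L_n\ge U_n^-$.

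Write $V_i^\pm=U_1^\pm\cdots U_i^\pm$. Both random walks $\log V_i^\pm$ have positive drift, so we can choose constants in the following order:
\begin{itemize}
\item $p=\frac14\Pr(V_i^-\ge1\text{ for all }i)>0$;
\item $\tau\in(0,1/4)$ with $\Pr(\inf_iV_i^+<4\tau)\le p$;
\item $K$ with $\Pr(\mathrm{Binomial}(K,p)\ge2)\ge1/2$;
\item $H=(2/\tau)^{K+1}$, and $t$ with $\Pr(V_t^+<H)\le p$;
\item $\kappa=\epsilon4^{-t}/H$.
\end{itemize}

A pair of grid points $u<x$ with $x<\theta$ is a \emph{gate of order $j$} if the median is at most $u$, if $B(x)\le\tau B(u)$, and if each bin to the right of $u$ has mass at most $\kappa^{j+1}B(u)$. Let $S_u$ and $S_x$ be the first subsequent times at which the median exceeds $u$ and $x$. All samples up to time $S_u$ are at most $u$, so the two mass conditions still hold at $S_u$. We claim that, on $\{S_u<\infty\}$,
\begin{equation}
\label{eq:gate}
\Pr(S_x\ge S_u+2^j\mid\sG_{S_u})\ge p.
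\end{equation}

For $j=0$ this holds because $B_{S_u}(x)\le\tau<1/2$. Let $j\ge1$, and count time from $S_u$. Initially $F(u)<1/2$ and $B(x)\le\tau$. With probability at least $2p$,
\[
V_i^-\ge1\text{ and }V_i^+\ge4\tau\text{ for all }i\le t,\quad\text{and }V_t^+\ge H.
\]
On this event, induction on $i\le t$ shows that $F(u)<1/2$ and $B(x)\le1/4$, that the samples lie in $[u,x]$, and that the steps are regular. Regularity holds because bins to the right of $u$ have mass at most
\[
4^t\kappa^{j+1}=\epsilon\kappa^j/H.
\]
After these $t$ steps, $B(x)\le1/H$.

At that time, let $u_i$ be the first grid point with $B(u_i)\le(\tau/2)^i$, for $1\le i\le K+1$. These points lie to the right of the median, and $u_{K+1}\le x$. The bound on the bin masses gives
\[
B(u_i)\ge\tfrac12(\tau/2)^i\ge1/(2H).
\]
Therefore each of the $K$ pairs $(u_i,u_{i+1})$ is a gate of order $j-1$. Each delays the median by at least $2^{j-1}$ steps with probability at least $p$, given the history at its entry. We count a gate that is never entered as a delay. By the choice of $K$, at least two delays occur with probability at least $1/2$. Multiplying by $2p$ proves \eqref{eq:gate}.

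It remains to create one gate. Let $x$ be a grid point in $[\theta/4,\theta/2]$. The argument for (P) applies to regular steps with $1/4$ in place of $z$. Hence there is a $k$, independent of large $M$, such that $k$ initial left pushes give $B_k(x)\le\tau/4$. These pushes have probability at least $p_0^k$, and afterward every bin has mass at most $4^k/M$. The right edge $u$ of the median's bin has $B_k(u)\ge1/4$. Thus $(u,x)$ is a gate of order $\log M/\log(1/\kappa)-O(1)$. Now \eqref{eq:gate} gives the result with $p_1=p\,p_0^k$ and any $\chi<\log2/\log(1/\kappa)$.
\end{proof}

Thm.~\ref{thm:disc} does not contradict eventual convergence on a fixed grid, which is the assertion of \cite[Thm.~3]{kjl}. The argument given there, however, uses an error bound of the form $Mt^n$. Part (b) shows that below the threshold no such bound holds with a constant $t<1$ independent of $M$.

\section{Examples}

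\subsection{The Weight of PFHS}

For $\ell(y)=\Phi(-y)/\Phi(y)$ and $\lambda=0$, equation \eqref{eq:half} shows that the critical level solves
\[
\bE\log\Phi(s_c+Z)=-\log2.
\]
Numerical quadrature gives $s_c\approx0.387$, and \eqref{eq:s0} gives $s_0\approx0.462$. These decimals are not used in any proof.

Consider the unit step with $\gamma=1/2$. The search is consistent up to $\sigma\approx1.29$ when $\lambda=0$, but only up to $\sigma\approx1.08$ as $\lambda\uparrow2$. Between these noise levels, raising the distance penalty changes the probability of finding the change point from one to zero.

For a field with unit slope, $\sigma^2=0.1$, and $\lambda=0$, the limits fill an interval of half-width about $0.12$ around the crossing, although the reported error tends to zero.

\subsection{Bisection with a Wrong Flip Probability}

The weight $\ell(y)=(\alpha/(1-\alpha))^{\operatorname{sign}y}$, with $0<\alpha<1/2$, gives the classical update for an assumed flip probability $\alpha$. On a symmetric step, the true flip probability is $p=\Phi(-s)$. By Thm.~\ref{thm:step} and \eqref{eq:half}, probabilistic bisection converges almost surely to $\theta$ if
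\[
2\,\alpha^{p}(1-\alpha)^{1-p}\ge1,
\]
and almost surely to another point otherwise. For example, $\alpha=0.1$ tolerates true flip probabilities up to $\log1.8/\log9\approx0.268$. As $\lambda\uparrow2$, the critical value of $p$ tends to $\sqrt\alpha/(\sqrt\alpha+\sqrt{1-\alpha})$, which is $1/4$ in this example.

If $p\le\alpha$, then $\bE\,\ell(s+Z)\le1$. Hence $\bE W_{0,n}(s)\le1$ and $\Lambda_z(s)\le0$ for every $z$. In particular, the truncated quantile search of \cite{lipor} is consistent without discretization.

\section{Conclusions \& Future Work}

We have determined where PFHS converges. One Lyapunov exponent gives the consistency threshold for step functions, the band of limits for continuous fields, and the onset of polynomial search times on a grid. Under a heavy distance penalty, the error reduces to a known shift of the level.

Several questions remain. Thm.~\ref{thm:disc} covers only $\lambda=0$, and it identifies neither the best exponent $\chi$ nor the behavior at $s=s_c$. We have found the support of $X_\infty$ but not its law. We also have not determined the limit of the stopped estimate when $\lambda$ is fixed and the horizon grows as the tolerance shrinks.

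\appendix[Proofs of Technical Results]

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
(a) By \eqref{eq:linear}, $W_{0,n}(s)$ is a product of factors $1-q_i+q_i\ell(s+Z_i)$, where $q_i\in[z,1-z]$ depends only on $Z_1,\dots,Z_{i-1}$. Their logarithms are integrable because $|\log\ell(y)|=O(1+y^2)$. As in \eqref{eq:compare},
\begin{equation}
\label{eq:quasi}
2z\,W_{0,m}W_{m,n}\le W_{0,n}\le2\,W_{0,m}W_{m,n}.
\end{equation}
The subadditive ergodic theorem gives the limit. Moreover, \eqref{eq:quasi} shows that $n^{-1}\bE\log W_{0,n}(s)$ is within $n^{-1}\log(1/z)$ of $\Lambda_z(s)$. This expectation is the integral of a fixed function of quadratic growth against a shifted Gaussian density, so it is continuous in $s$. Hence $\Lambda_z$ is continuous.

As a function of one argument $L$, we can write $W=eL+e'$. Here $e\ge z^2e'$, since changing one index in the expanded matrix product changes at most two factors $z$ or $1-z$. Raising that argument from $L'$ to $L$ therefore multiplies $W$ by at least $(1+z^2L)/(1+z^2L')$. For $s<s'$, it follows that
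\[
\Lambda_z(s)-\Lambda_z(s')\ge\bE\log\frac{1+z^2\ell(s+Z)}{1+z^2\ell(s'+Z)}>0.
\]

The variable $L=\ell(Z)$ has the same law as $1/L$, so
\begin{multline}
\label{eq:positive}
\bE\log(1-q+qL)\\
=\tfrac12\bE\log\big(1+q(1-q)(L+L^{-1}-2)\big).
\end{multline}
This is bounded below by a positive constant for $q\in[z,1-z]$, and thus $\Lambda_z(0)>0$. On the other hand,
\[
\Lambda_z(s)\le\bE\max_{q\in\{z,1-z\}}\log\big(1-q+q\ell(s+Z)\big).
\]
As $s\to\infty$, the right side decreases to $\log(1-z+z\ell(\infty))<0$. So there is a unique zero, and it is positive.

(b) If $s<s_c$, then $W_{m,n}(s)\to\infty$, so $I_m(s)>0$. Conversely, suppose $\Pr(I_0(s)\ge\eta)>0$ for some $\eta>0$. Choose $\delta'>0$ with $\Pr(\ell(s+Z)\ge1+\delta')>0$, and choose $k$ with $2z\eta(1+z\delta')^k\ge2$. Consider the times $m$ such that $\ell(s+Z_i)\ge1+\delta'$ for $m<i\le m+k$ and $I_{m+k}(s)\ge\eta$. By the ergodic theorem, they have positive density almost surely. At each of them, \eqref{eq:quasi} gives $W_{0,n}\ge2W_{0,m}$ for all $n\ge m+k$. Therefore $\Lambda_z(s)>0$, that is, $s<s_c$.

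(c) By \eqref{eq:positive} and continuity, there is an $s_*>0$ such that $G=z+(1-z)\ell(s_*+Z)$ has $\bE\log G>0$. Since $G\ge z$, the function $\beta\mapsto\bE G^{-\beta}$ is finite for $\beta\ge0$ and has a negative right derivative at zero. Thus the inequality holds at $t=z$ for small $\beta$. It is an equality at $t=1$, and its left side is convex in $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
We use the standard tilting argument behind Erd\H{o}s--R\'enyi laws \cite{er}. Let $L=\ell(s+Z)$ and $\phi=\log\bE\sqrt L>0$. Tilt the law of $L$ by the density $e^{-\phi}\sqrt L$. Under the tilted law, $\log L$ has a finite mean $\mu$. The relative entropy of the tilt is $\mu/2-\phi$, so $\mu\ge2\phi$.

Put $u=\mu-\phi/2$, so that $u>\phi$. For large $t$, a sum of $t$ independent copies of $\log L$ lies in $[tu,t(u+\phi)]$ with tilted probability at least $1/2$. Undoing the tilt gives
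\[
\Pr\Big(\prod_{n=1}^t\ell(s+Z_n)\ge e^{tu}\Big)\ge\tfrac12e^{-t(u-\phi)/2}.
\]
Choose $\zeta>0$ with $r=(2+\zeta)(u-\phi)/(2u)<1$, and let $t=\lceil(2+\zeta)(\log k)/u\rceil$. The first $k$ steps contain $\lfloor k/t\rfloor$ disjoint runs of length $t$. Independently, each has product at least $k^{2+\zeta}$ with probability at least a constant times $k^{-r}$. Since $k^{1-r}/t\to\infty$, some run succeeds with probability tending to one.
\end{proof}

\end{document}
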